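# Fixed-domain identification and estimation of causal CARMA random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned about a Gaussian causal CARMA$(p,q)$ random field on $\mathbb R^d$, $d\ge2$, from one realization on a bounded window. For any two distinct models of arbitrary orders, observed on a grid of mesh $1/N$, we find the exact order of the logarithm of the smallest testing error. It is always one of $N^d\log N$, $N^d$, $N^{d-1}$, $N^{d-3/2}$ and $N^{d-2}$. This classifies the laws on the window up to equivalence. For $d\ge3$ every window determines the kernel up to sign. In the plane, the phase of the moving average polynomial is lost if $p-q$ is odd and is generically recovered if $p-q$ is even. We also show that maximum likelihood consistently estimates the equivalence class and is asymptotically efficient at regular parameters. The method gives a necessary and sufficient equivalence criterion for all stationary Gaussian fields with rational spectral density and exponentially decaying autocovariance.

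## 1 Introduction

Causal CARMA random fields were introduced by Pham [15] as a multi-parameter version of continuous-time autoregressive moving average processes. Unlike the isotropic fields of Brockwell and Matsuda [3], they describe directional dependence. In the Gaussian case they are given by
$$Y(t)=\int_{\mathbb R^d}g(t-s)\,\Lambda(\mathrm ds),\qquad g(s)=b^\top \mathrm e^{A_1s_1}\cdots \mathrm e^{A_ds_d}\mathbf e_p\mathbf 1_{\{s\ge0\}},\tag{1.1}$$
where $\Lambda$ is standard Gaussian white noise, $A_1,\dots,A_d$ are the companion matrices of polynomials $a_1,\dots,a_d$ of degree $p$, and $b$ is the coefficient vector of a polynomial of degree $q<p$.

For $d=1$ the second-order structure depends on $b$ only through its modulus on the imaginary axis. The *phase* of $b$, that is, the side of the axis on which each zero lies, has to be fixed by assuming invertibility. Klüppelberg and Pham [9] discovered that this changes in the plane. Under mild conditions, the variogram of a CARMA$(2,1)$ or CARMA$(3,1)$ field determines the phase, and they estimate it from a lattice which expands to infinity.

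Their data, however, are one image of the cosmic microwave background. For such data the region is bounded and it is the resolution that improves. This article asks what can be recovered in that situation. With $R_j=b/a_j$, the answer is as follows.

- If $d\ge3$, two models have mutually singular laws on every window unless their kernels agree up to sign.
- If $d=2$ and $p-q$ is odd, two models have equivalent laws exactly when they share $|R_1|$ and $|R_2|$. The phase cannot be estimated consistently.
- If $d=2$ and $p-q$ is even, there is exactly one further invariant, namely $|\sum\text{zeros of }b-\sum\text{zeros of }a_1|$. It determines the phase for almost all parameters.

The two mixed models of [9] thus lie on opposite sides of a parity dichotomy. These statements follow from our main result, Theorem 4.2, which gives the exact order of the logarithmic testing error on a grid. It allows different orders, multiple zeros and common factors.

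The closest earlier results concern $p=1$, where $Y$ is the Ornstein–Uhlenbeck sheet. Ying [20] proved consistency and asymptotic normality of maximum likelihood on a bounded domain, and van der Vaart [19] proved efficiency. These papers, like Loh [13], use separability of the covariance, which in general fails for $p\ge2$. Matérn-type fields are classified in [21, 1, 2, 16]. Castruccio [4, 5] has recently developed a general identification and efficiency theory for spectral densities that decay like the same power in all directions. This excludes (1.1). General conditions for equivalence go back to Skorokhod and Yadrenko [18] and Krasnitskii [10, 11]; see also [8] for $d=1$ and [17] for anisotropic fields. The usual spectral test is only sufficient and requires a lower bound on the density. The density of (1.1) may vanish, and for even $p-q$ it has a narrow valley extending to infinity. This valley carries the additional invariant.

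Section 2 describes the spectral density at high frequencies. Section 3 proves a two-sided comparison of Gaussian laws which is uniform in the mesh. Section 4 contains the main theorem, Section 5 treats maximum likelihood, and Section 6 returns to the model fitted in [9]. Noise with jumps is not considered.

We write $\langle\xi\rangle=1+\|\xi\|$, $B$ for the closed unit ball of $\mathbb R^d$ and $\mathbf e_j$ for unit vectors. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $N$ or on the frequency. A *window* is a bounded set $W\subset\mathbb R^d$ with non-empty interior. We put $L_N=W\cap N^{-1}\mathbb Z^d$ and $n=|L_N|$, so that $n\asymp N^d$ for large $N$.

## 2 Preliminaries

A *model* consists of real polynomials
$$b(z)=b_0+\dots+b_qz^q,\qquad a_j(z)=z^p+a_{j,1}z^{p-1}+\dots+a_{j,p},\quad j=1,\dots,d,$$
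where $q<p$, $b_q\ne0$ and each $a_j$ is *stable*, meaning that its zeros have negative real parts. We set $b_k=0$ for $k\notin\{0,\dots,q\}$. The matrix $A_j$ has ones on the superdiagonal and last row $-(a_{j,p},\dots,a_{j,1})$. Objects of a second model carry a tilde. Outside Section 3 we assume $d\ge2$.

Omitting the factor $(2\pi)^{-d}$, the spectral density of $Y$ is
$$f(\omega)=|G(\mathrm i\omega)|^2,\qquad G(z)=b^\top(z_1-A_1)^{-1}\cdots(z_d-A_d)^{-1}\mathbf e_p .$$
For $\emptyset\ne J\subset\{1,\dots,d\}$ let $G_J$ be defined like $G$, keeping only the factors with $j\in J$. The identity
$$(z-A_j)^{-1}\mathbf e_p=(1,z,\dots,z^{p-1})^\top/a_j(z)\tag{2.1}$$
gives $G_{\{j\}}=R_j=b/a_j$. Define
$$r=p-q,\qquad \tau_j=a_{j,1}-b_{q-1}/b_q ,$$
so that $R_j(z)=b_qz^{-r}(1-\tau_j/z+O(z^{-2}))$. Equations between moduli, such as $|R_j|=|\tilde R_j|$, always refer to imaginary arguments.

Put $\Pi(\omega)=\prod_j\langle\omega_j\rangle^{-2}$. On the imaginary axis we have $\|(z-A_j)^{-1}\|\lesssim\langle z\rangle^{-1}$ and $z(z-A_j)^{-1}=I+O(1/|z|)$. Hence
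$$f\lesssim\Pi,\qquad f(\omega)\prod_{j\notin J}\omega_j^2=|G_J(\mathrm i\omega_J)|^2+O\Big(\sum_{j\notin J}|\omega_j|^{-1}\Big),\tag{2.2}$$
the latter if $|\omega_j|\ge1$ for $j\notin J$. The same relations hold for derivatives with respect to the coefficients.

**Lemma 2.1.** *Suppose that $|R_j|=|\tilde R_j|$ for all $j$. Then $\tau_j-\tilde\tau_j$ does not depend on $j$. If also $|G_{\{1,2\}}|=|\tilde G_{\{1,2\}}|$, then $\tilde g=\pm g$.*

**Proof.** The monic stable polynomials $a_j\tilde a_k$ and $\tilde a_ja_k$ have the same modulus and are therefore equal. Comparing their second coefficients gives the first claim.

Write $G_k=G_{\{1,\dots,k\}}$. By (2.1) and the resolvent identity,
$$G_{k+1}(\dots,z,\zeta)=\frac{a_k(\zeta)}{a_{k+1}(\zeta)}\,\frac{G_k(\dots,z)-G_k(\dots,\zeta)}{\zeta-z}.\tag{2.3}$$
The first factor is the same in both models. The additional hypothesis therefore means $|R_1(z)-R_1(\zeta)|=|\tilde R_1(z)-\tilde R_1(\zeta)|$. Squaring gives
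$$R_1(z)R_1(-\zeta)-\tilde R_1(z)\tilde R_1(-\zeta)=\tilde R_1(-z)\tilde R_1(\zeta)-R_1(-z)R_1(\zeta).$$
As rational functions of $z$, the two sides have their poles in opposite half-planes and vanish at infinity. Thus both are zero, and $\tilde R_1=\pm R_1$. Now (2.3) yields $\tilde G=\pm G$. $\Box$

To describe high frequencies we put $y_j=1/\omega_j$. Then
$$f(\omega)=\Phi(y)\prod_jy_j^2,\qquad \Phi=|H|^2,\qquad H(y)=b^\top(I+\mathrm iy_1A_1)^{-1}\cdots(I+\mathrm iy_dA_d)^{-1}\mathbf e_p .$$
The functions $H$ and $\Phi$ are real analytic, jointly in $y\in\mathbb R^d$ and the coefficients. Let
$$S(y)=\sum_{|\alpha|=r-1}y^\alpha,\qquad K(y)=\sum_{j<d}\tau_jy_jS(y_1,\dots,y_j,0,\dots,0).$$

**Lemma 2.2.** *On $[-1,1]^d$ we have $H=b_q(-\mathrm i)^{r-1}S+O(\|y\|^r)$ and*
$$\Phi=b_q^2(S^2+K^2)+O\big(|S|\,\|y\|^{r+1}+\|y\|^{2r+2}\big).\tag{2.4}$$
*If $r$ is odd, then $S\asymp\|y\|^{r-1}$. If $r$ is even, then $\partial S/\partial y_j\asymp\|y\|^{r-2}$ for every $j$.*

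**Proof.** Let $1\le k=|\alpha|\le p$, and let $j$ be the largest index with $\alpha_j>0$. With $\mathbf e_0=0$, induction on $k$ shows that
$$A_1^{\alpha_1}\cdots A_d^{\alpha_d}\mathbf e_p\in\mathbf e_{p-k}-a_{j,1}\mathbf e_{p-k+1}+\operatorname{span}\{\mathbf e_l:l>p-k+1\}.$$
The scalar product with $b$ is therefore $0$ for $k<r-1$, $b_q$ for $k=r-1$, and $-b_q\tau_j$ for $k=r$. The first two statements also hold for $k=0$. Expand the resolvents in Neumann series. Then $H/(b_q(-\mathrm i)^{r-1})$ has real part $S+O(\|y\|^{r+1})$ and imaginary part $K+\tau_dy_dS+O(\|y\|^{r+2})$. This proves the expansions.

The remaining claims are forms of Hunter's positivity theorem [7], and we recall a known argument. If $X_1,\dots,X_d$ are independent standard exponential variables, then $(r-1)!\,S(y)=\mathbb E(y\cdot X)^{r-1}$. For $y\ne0$ this is positive if $r$ is odd. If $r$ is even, its derivative $(r-1)\mathbb E[X_j(y\cdot X)^{r-2}]$ is positive. Homogeneity completes the proof. $\Box$

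## 3 Comparison of Gaussian laws on a window

In this section $d\ge1$, and $F\not\equiv0$ is any spectral density. We call a positive measurable function $w$ an *envelope* of $F$ if, for some $C,M$ and all $\omega,\xi$,
$$w(\omega+\xi)\le C\langle\xi\rangle^Mw(\omega),\qquad F\le Cw,\qquad w(\omega)\le C\int_BF(\omega+\xi)\,\mathrm d\xi.\tag{3.1}$$
Thus $w$ is an integrable temperate weight in the sense of Hörmander [6, Chapter 10]. A real rational function $E/D$ is *admissible* if $D>0$ and $D$ satisfies the first inequality in (3.1). Sums and differences of admissible functions are admissible.

**Lemma 3.1.** *A rational spectral density $F\not\equiv0$ with exponentially decaying autocovariance is admissible, and $F^\#(\omega)=\max_{\xi\in B}F(\omega+\xi)$ is an envelope of $F$.*

**Proof.** Write $F=E/D$ in lowest terms. The function $F$ extends holomorphically to a tube $\|\operatorname{Im}\zeta\|<\epsilon$, so every zero of $D$ in the tube is a zero of $E$. The zero set of $D$ has pure codimension one, whereas the common zeros have codimension at least two. Hence $D$ has no zero in the tube, and we may take $D>0$. The polynomial $t\mapsto D(\omega+t\xi)$ has no zero in $|t|<\epsilon/\|\xi\|$. Factorizing it gives
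$$D(\omega+\xi)\le(1+\|\xi\|/\epsilon)^{\deg D}D(\omega).$$
All norms on polynomials of bounded degree are equivalent, so
$$\max_B|E(\omega+\cdot)|\asymp\int_B|E(\omega+\cdot)|\asymp\sum_\alpha|\partial^\alpha E(\omega)|.$$
Together with Taylor's formula, these relations give (3.1). $\Box$

For $N\in\mathbb N$ and a function $h$, let
$$\mathbb T_N=[-\pi N,\pi N]^d,\qquad h_N(\omega)=\sum_{k\in\mathbb Z^d}h(\omega+2\pi Nk).$$
We call the points $\omega+2\pi Nk$ the *aliases* of $\omega$. Continuous observation is included by setting $\mathbb T_\infty=\mathbb R^d$, $h_\infty=h$ and $L_\infty=W$. Note that $F_N$ and $w_N$ satisfy (3.1) with the same constants as $F$ and $w$.

Let $\mathcal H_N$ be the closed span of $\{\mathrm e^{\mathrm it\cdot\omega}:t\in L_N\}$ in $L^2(\mathbb T_N,F_N)$, with scalar product $(\cdot,\cdot)_N$. The next lemma is a weighted inequality of Logvinenko–Sereda type [12]. It allows us to ignore the zeros of $F$.

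**Lemma 3.2.** *Let $w$ be an envelope of $F$. For all $N\le\infty$ and $\phi\in\mathcal H_N$,*
$$\int_{\mathbb T_N}|\phi|^2w_N\asymp\|\phi\|_N^2,\qquad \sup|\phi|^2w_N\lesssim\|\phi\|_N^2 .$$
*The constants depend only on $W$ and the constants in (3.1).*

**Proof.** It suffices to consider finite sums of exponentials. Choose $\chi_0\in C_c^\infty$ equal to one on $W$. For $\zeta\in\mathbb C^d$ with $\|\zeta\|\le2$, define $k_\zeta$ by $\int\mathrm e^{\mathrm it\cdot\xi}k_\zeta(\xi)\,\mathrm d\xi=\chi_0(t)\mathrm e^{\mathrm it\cdot\zeta}$. These functions form a bounded set of Schwartz functions, and $\phi(\omega+\zeta)=\int\phi(\omega+\xi)k_\zeta(\xi)\,\mathrm d\xi$. Put $\phi^*(\omega)=\sup_{\|\zeta\|\le2}|\phi(\omega+\zeta)|$. The Cauchy–Schwarz inequality and (3.1) give
$$\phi^*(\omega)^2w_N(\omega)\lesssim\int_{\mathbb R^d}(|\phi|^2w_N)(\omega+\xi)\langle\xi\rangle^{-d-1}\,\mathrm d\xi .$$
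The function $\langle\xi\rangle^{-d-1}$ is integrable and its periodizations are uniformly bounded. Thus
$$\sup(\phi^*)^2w_N+\int_{\mathbb T_N}(\phi^*)^2w_N\lesssim\int_{\mathbb T_N}|\phi|^2w_N.\tag{3.2}$$

Next fix $C_1,\epsilon>0$. We claim that there is $C_\epsilon$ such that
$$|u(0)|^2\le C_\epsilon\int_B|u|^2\mu+\epsilon\sup|u|^2\tag{3.3}$$
for all bounded holomorphic $u$ on $\{\|\zeta\|<2\}$ and all functions $0\le\mu\le C_1$ with $\int_B\mu\ge1/C_1$. Otherwise there are $u_k,\mu_k$ with $\sup|u_k|=1$, $|u_k(0)|^2\ge\epsilon$ and $\int_B|u_k|^2\mu_k\to0$. Along a subsequence, $u_k\to u\not\equiv0$ locally uniformly and $\mu_k\to\mu\ne0$ weak-$*$ in $L^\infty(B)$. Then $\int_B|u|^2\mu=0$, which is impossible because the real zeros of $u$ form a null set.

Apply (3.3) to $u=\phi(\omega+\cdot)$ and $\mu=F_N(\omega+\cdot)/w_N(\omega)$, multiply by $w_N(\omega)$ and integrate over $\mathbb T_N$. For small $\epsilon$, (3.2) lets us absorb the last term, so $\int_{\mathbb T_N}|\phi|^2w_N\lesssim\|\phi\|_N^2$. The other claims follow from $F_N\lesssim w_N$ and (3.2). $\Box$

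For real $h$ with $|h|\lesssim w$, define the self-adjoint operator $T_N[h]$ on $\mathcal H_N$ by
$$(T_N[h]\phi,\psi)_N=\int_{\mathbb T_N}\phi\,\bar\psi\,h_N .$$

**Proposition 3.3.** *The operator $T=T_N[h]$ satisfies*
$$\|T\|\lesssim\sup\frac{|h_N|}{w_N},\qquad\|T\|_1\lesssim\int_{\mathbb T_N}\frac{|h_N|}{w_N},\qquad\|T\|_2^2\lesssim\int_{\mathbb T_N}\frac{h_N^2}{w_N^2}.$$
*The last inequality can be reversed in each of the following cases.*

1. *$N=\infty$ and $h$ is admissible.*
2. *$N$ is finite and sufficiently large, and $h(\omega)=P(\omega)/\prod_j|c_j(\mathrm i\omega_j)|^2$, where the $c_j$ are real stable polynomials and the polynomial $P$ has degree at most $2\deg c_j-2$ in $\omega_j$.*

*In case 2, the constant and the threshold for $N$ are independent of $P$ and locally uniform in the zeros of the $c_j$.*

**Proof.** The upper bounds use the classical reproducing kernel argument (cf. [17]). By Lemma 3.2, every orthonormal basis satisfies $\sum_k|\phi_k|^2\lesssim1/w_N$. By the same lemma and the Cauchy–Schwarz inequality,
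$$\|T\phi\|_N^2\lesssim\int_{\mathbb T_N}|\phi|^2h_N^2/w_N .$$
This gives the first and third bounds. For the second, split $h_N$ into its positive and negative parts and take the traces of the two resulting positive operators.

For the lower bound assume $h_N\not\equiv0$. We first show that $h_N=E/D$, where $E$ and $D>0$ are real polynomials (case 1) or real trigonometric polynomials in $\omega/N$ of bounded degree (case 2), and where, for some fixed $M'$,
$$D(\omega+\xi)\lesssim\langle\xi\rangle^{M'}D(\omega),\qquad|E(\omega+\xi)|\lesssim\langle\xi\rangle^{M'}E^*(\omega).\tag{3.4}$$
Here $E^*(\omega)^2=\int_BE(\omega+\xi)^2\,\mathrm d\xi$. In case 1 this follows from admissibility and equivalence of norms. In case 2 put
$$D(\omega)=\prod_jD_j(\omega_j),\qquad D_j(x)=\prod_{c_j(\lambda)=0}N^2(\mathrm e^{\mathrm ix/N}-\mathrm e^{\lambda/N})(\mathrm e^{-\mathrm ix/N}-\mathrm e^{\lambda/N}),$$
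counting multiplicities. For real $x$, each function $N|\mathrm e^{\mathrm ix/N}-\mathrm e^{\lambda/N}|$ is 1-Lipschitz and bounded away from zero uniformly in $N$. This gives the first part of (3.4).

The function $h$ is a linear combination of products of functions $x^k/(c_j(\mathrm ix)c_j(-\mathrm ix))$ with $k\le2\deg c_j-2$. The periodization of such a function is meromorphic and bounded for large $|\operatorname{Im}x|$, and $D_j$ cancels its poles. The product is entire, periodic and $O(\mathrm e^{\deg c_j|\operatorname{Im}x|/N})$ for fixed $N$. Hence $E=Dh_N$ is a trigonometric polynomial of degree at most $\deg c_j$ in $\omega_j/N$. Up to a factor of modulus one, $E(\omega+\xi)$ is therefore a polynomial of bounded degree in the variables $N(\mathrm e^{\mathrm i\xi_j/N}-1)$. These are bounded by $|\xi_j|$ and converge to $\mathrm i\xi_j$ uniformly on $B$. So the Gram matrix of their monomials in $L^2(B)$ has a positive definite limit. This gives the second part of (3.4).

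Now choose a smooth probability density $\chi$, compactly supported in the interior of $W$ and in a ball of radius $1/4$. Let $\kappa=\hat\chi_N$, where $\hat\chi(\xi)=\int\chi(t)\mathrm e^{\mathrm it\cdot\xi}\mathrm dt$. For finite $N$, Poisson summation gives $\kappa(\xi)=N^{-d}\sum_{t\in L_N}\chi(t)\mathrm e^{\mathrm it\cdot\xi}$. For large $N\le\infty$ we have $|\kappa|\ge1/2$ on $B$, and $|\kappa(\xi)|\lesssim\langle\xi\rangle^{-l}$ on $\mathbb T_N$ for every $l$. Define
$$\phi_\omega(\omega+\xi)=\frac{\kappa(\xi)D(\omega+\xi)}{D(\omega)\sqrt{w_N(\omega)}},\qquad\psi_\omega(\omega+\xi)=\frac{\kappa(\xi)E(\omega+\xi)}{E^*(\omega)\sqrt{w_N(\omega)}} .$$
Multiplication by $D$ or $E$ corresponds to a differential operator, or to a difference operator of range $O(1/N)$. Thus both functions belong to $\mathcal H_N$ for large $N$. By (3.1) and (3.4), $\|\psi_\omega\|_N\lesssim1$ and
$$|(\phi,\phi_\omega)_N|\lesssim\int_{\mathbb T_N}(|\phi|\sqrt{w_N})(\omega+\xi)\langle\xi\rangle^{-d-1}\mathrm d\xi .$$
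Young's inequality and Lemma 3.2 give $\int_{\mathbb T_N}|(\phi,\phi_\omega)_N|^2\mathrm d\omega\lesssim\|\phi\|_N^2$. Taking $\phi=T\phi_k$ and summing over an orthonormal basis, we obtain
$$\int_{\mathbb T_N}\|T\phi_\omega\|_N^2\,\mathrm d\omega\lesssim\|T\|_2^2 .$$
On the other hand,
$$\|T\phi_\omega\|_N\gtrsim(T\phi_\omega,\psi_\omega)_N=\frac{\int_{\mathbb T_N}|\kappa(\xi)|^2E(\omega+\xi)^2\mathrm d\xi}{D(\omega)E^*(\omega)w_N(\omega)}\ge\frac{E^*(\omega)}{4D(\omega)w_N(\omega)}\gtrsim\frac{|h_N(\omega)|}{w_N(\omega)}.\quad\Box$$

**Theorem 3.4.** *Consider two centred stationary Gaussian fields on $\mathbb R^d$ with non-zero rational spectral densities $f,\tilde f$ and exponentially decaying autocovariances. Their laws on a window are equivalent if*
$$\int_{\mathbb R^d}\left(\frac{f(\omega)-\tilde f(\omega)}{(f+\tilde f)^\#(\omega)}\right)^2\mathrm d\omega<\infty,$$
*and mutually singular otherwise. In particular, the answer does not depend on the window.*

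**Proof.** By the Feldman–Hájek theorem [8, Chapter III], centred Gaussian laws are equivalent if their covariance forms define equivalent norms and differ by a Hilbert–Schmidt form. Otherwise they are singular. Take $F=f+\tilde f$ and $T=T_\infty[f-\tilde f]$. The two forms are represented by $(I\pm T)/2$. These operators are injective because $f,\tilde f>0$ almost everywhere, so they are invertible when $T$ is compact. Equivalence therefore means $\|T\|_2<\infty$. Apply Lemma 3.1 and Proposition 3.3. $\Box$

For $d=1$ this is the classical condition $f/\tilde f\to1$ at infinity.

## 4 Identification of CARMA random fields

Let $m(\omega)\le m_2(\omega)$ be the two smallest of the numbers $\langle\omega_1\rangle,\dots,\langle\omega_d\rangle$. If $m\ge2$, then $y\in[-1,1]^d$ and $\|y\|\asymp1/m$. Define
$$w=f^\#,\qquad v=\Pi\,m^{-2r},\qquad U=m^r|S(y)|\mathbf 1_{\{m\ge2\}},\qquad\varrho=v_N/w_N .$$
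We always have $U\lesssim m$, and $1+U\asymp m$ if $r$ is odd.

Three elementary facts about the aliases of $\omega\in\mathbb T_N$ will be used repeatedly.

- The values of $m$ and $m_2$ at an alias are at least those at $\omega$.
- We have $\Pi_N(\omega)\lesssim\Pi(\omega)$.
- The aliases with $k_j\ne0$ contribute $O(\Pi(\omega)\langle\omega_j\rangle^2/N^2)$ to $\Pi_N(\omega)$.

The last two follow from $\sum_{k\ne0}\langle\omega_j+2\pi Nk\rangle^{-2}\lesssim N^{-2}$.

**Lemma 4.1.** *Locally uniformly in the coefficients, we have $w\asymp v(1+U^2)$. On $\mathbb T_N$,*
$$w_N\lesssim\Pi\,m^{2-2r},\qquad\varrho\lesssim(1+U^2+m^4/N^2)^{-1}.\tag{4.1}$$
*Moreover,*
$$\int_{\mathbb T_N}\varrho\lesssim N^{d-1},\qquad\int_{\mathbb T_N}\Big(\frac{\varrho m}{m_2}\Big)^2\lesssim N^{d-3/2},\qquad\int_{\mathbb T_N}\min\Big\{\Big(\frac{\varrho m}{m_2}\Big)^2,\frac{\varrho}{m^2}\Big\}\lesssim N^{d-2}.\tag{4.2}$$

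**Proof.** *The envelope.* Let $m\ge m_0$ with $m_0$ large, and write $H=b_q(-\mathrm i)^{r-1}(S+H_1)$. By Lemma 2.2 and analyticity, $H_1=O(m^{-r})$ and $\nabla H_1=O(m^{1-r})$. Shifting $\omega$ by an element of $B$ changes $y$ by $O(m^{-2})$, $S$ by $O(m^{-r})$ and $H_1$ by $O(m^{-r-1})$. The maximum of $|S+H_1|$ over these shifts is thus $|S(y)|+O(m^{-r})$.

This maximum is also $\gtrsim m^{-r}$. For odd $r$ this follows from $S\asymp m^{1-r}$. For even $r$, Lemma 2.2 shows that a unit shift of the coordinate of smallest modulus changes $S$, and hence $S+H_1$, by $\gtrsim m^{-r}$. So $w\asymp\Pi(S^2+m^{-2r})$, as claimed.

If $m<m_0$, move every coordinate away from zero by $m_0$. By (3.1) this changes $w$ by a bounded factor, and we get $w\asymp\Pi$, as required.

*Proof of (4.1).* The first bound follows from $U\lesssim m$. Since $v_N\lesssim v$, the second only requires $w_N\gtrsim vm^4/N^2$. This is clear if $r$ is odd or $m<2$, because $m\lesssim N$. Otherwise let $\langle\omega_j\rangle=m$ and consider the alias $\omega'=\omega+2\pi N\operatorname{sgn}(\omega_j)\mathbf e_j$. Then $\Pi(\omega')\gtrsim\Pi(\omega)m^2/N^2$ and $0<y_j'/y_j\le1/3$. By Lemma 2.2, $|S(y)-S(y')|\gtrsim m^{1-r}$. Hence
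$$w_N(\omega)\ge w(\omega)+w(\omega')\gtrsim\Pi\,\frac{m^2}{N^2}\big(S(y)^2+S(y')^2\big)\gtrsim v\,\frac{m^4}{N^2}.$$

*Proof of (4.2).* Fix a large $C_0$. Let $\mathcal C=\{\omega\in\mathbb T_N:m\ge2,\ m_2<C_0m\}$ if $r$ is even, and $\mathcal C=\emptyset$ if $r$ is odd. When $m\ge2$ and $m_2\ge C_0m$, one monomial $y_j^{r-1}$ dominates $S$. Thus $1+U\asymp m$ and $\varrho\lesssim m^{-2}$ outside $\mathcal C$. There the three bounds follow from
$$\int_{\mathbb T_N}m^{-2}\lesssim N^{d-1},\qquad\int_{\mathbb T_N}(mm_2)^{-2}\lesssim N^{d-2}.$$

Split $\mathcal C$ into the sets $\mathcal C_s=\mathcal C\cap\{s\le m<2s\}$, where $s=2,4,8,\dots$ and $s\le1+\pi N$. Each $\mathcal C_s$ is covered by the sets, indexed by $j\ne l$, on which all $\langle\omega_k\rangle\ge s$, $\langle\omega_j\rangle<2s$ and $\langle\omega_l\rangle<2C_0s$. On such a set the coordinates other than $\omega_j$ range over a volume $O(sN^{d-2})$. On each of the two intervals for $\omega_j$, the function $x=s^rS(y)$ is monotone with $|\partial x/\partial\omega_j|\gtrsim1$, by Lemma 2.2. Also $U\ge|x|$. Substituting $x$ for $\omega_j$ and using (4.1), we get
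$$\int_{\mathcal C_s}\varrho^k\lesssim sN^{d-2}(1+s^2/N)^{1-2k},\qquad k=1,2 .$$
The three bounds now follow from the dyadic sums $\sum s\lesssim N$, $\sum s(1+s^2/N)^{-3}\lesssim\sqrt N$ and $\sum s^{-1}\lesssim1$. $\Box$

Let $\mathbb P_N,\tilde{\mathbb P}_N$ be the laws of $(Y(t))_{t\in L_N}$ under two models. Denote by $\mathrm{err}_N$ the smallest possible sum of the two error probabilities of a test between them, and put
$$\delta_N=-\log\int\sqrt{\mathrm d\mathbb P_N\,\mathrm d\tilde{\mathbb P}_N}.$$
Le Cam's inequalities state that $\delta_N\le-\log\mathrm{err}_N\le2\delta_N+\log2$.

**Theorem 4.2.** *Let $d\ge2$, let $W$ be a window, and consider two models with $\tilde g\ne\pm g$. For all large $N$, both $\delta_N$ and $-\log\mathrm{err}_N$ lie between two positive multiples of the rate in the following table.*

| Case | Condition | Rate |
|---|---|---|
| I | $r\ne\tilde r$ | $N^d\log N$ |
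| II | $r=\tilde r$ and $b_q^2\ne\tilde b_{\tilde q}^2$ | $N^d$ |
| III | $r=\tilde r$, $b_q^2=\tilde b_{\tilde q}^2$, and $\lvert R_j\rvert\not\equiv\lvert\tilde R_j\rvert$ for some $j$ | $N^{d-1}$ |
| IV | $\lvert R_j\rvert=\lvert\tilde R_j\rvert$ for all $j$, $r$ is even, and $\tau_j^2\ne\tilde\tau_j^2$ for some $j<d$ | $N^{d-3/2}$ |
| V | all remaining pairs | $N^{d-2}$ |

*In Cases II–V, the lower bound holds uniformly when the coefficients of the second model vary in a sufficiently small neighbourhood, with its orders fixed.*

**Proof.** Assume $r\le\tilde r$, and put $F=f+\tilde f$ and $h=f-\tilde f$. By Lemma 4.1, $w$ is an envelope of $F$. Let $t_1,\dots,t_n$ be the eigenvalues of $T=T_N[h]$. Diagonalizing the two covariance forms $(I\pm T)/2$ gives
$$\delta_N=-\tfrac14\sum_k\log(1-t_k^2).$$
Lemma 3.2, applied to $f$, shows that $1+t_k\gtrsim1$.

*Case I.* Here $\tilde f\lesssim\Pi m^{2-2\tilde r}\le v$. By Proposition 3.3 and (4.2),
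$$\sum_k(1-t_k)=2\operatorname{tr}T_N[\tilde f]\lesssim N^{d-1}.$$
The inequality of arithmetic and geometric means yields $\prod_k(1-t_k^2)\le(C/N)^n$, which is the lower bound. Conversely, $\tilde w_N\gtrsim\Pi m^{-2\tilde r}\gtrsim N^{-2\tilde r}w_N$ on $\mathbb T_N$. Lemma 3.2, applied to $\tilde f$, gives $1-t_k\gtrsim N^{-2\tilde r}$, which is the upper bound.

From now on $r=\tilde r$. Then $\tilde w\asymp w$, so also $1-t_k\gtrsim1$. Proposition 3.3 with $c_j=a_j\tilde a_j$ gives
$$\delta_N\asymp\|T\|_2^2\asymp V_N:=\int_{\mathbb T_N}h_N^2/w_N^2.\tag{4.3}$$

*Upper bounds.* In Case II use $|h|\lesssim w$. In Cases III–V, (2.2) and (2.4) give $|h|\lesssim v$. Since $\varrho\lesssim1$, the first bound in (4.2) settles Case III.

In Cases IV and V we have $|R_j|=|\tilde R_j|$ for all $j$. We claim that $|h|\lesssim vm/m_2$. Let $\langle\omega_j\rangle=m$. The analytic function $\Phi-\tilde\Phi$ vanishes on the coordinate axes and is $O(\|y\|^{2r})$. For $m\ge2$ the mean value theorem therefore gives
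$$|\Phi(y)-\tilde\Phi(y)|\lesssim\|y\|^{2r-1}\|y-y_j\mathbf e_j\|\lesssim m^{1-2r}/m_2 .$$
For $m<2\le m_2$ the claim follows from (2.2) with $J=\{j\}$, and for $m_2<2$ it is trivial. Summing the bound $\Pi m^{1-2r}/m_2$ over the aliases, we obtain
$$|h_N|/w_N\lesssim\varrho\,m/m_2.\tag{4.4}$$
The second bound in (4.2) settles Case IV.

In Case V we claim that also $|h|\lesssim v(1+U)/m$. For odd $r$, or for $m<2$, this is just $|h|\lesssim v$. For even $r$ we have $\tau_j^2=\tilde\tau_j^2$ for all $j<d$, and $\tau_j-\tilde\tau_j$ is constant by Lemma 2.1. Hence either $\tilde\tau_j=\tau_j$ for all $j<d$, or $\tilde\tau_j=-\tau_j$ for all $j<d$. So $\tilde K=\pm K$, and (2.4) proves the claim. Thus $|h|\lesssim\sqrt{vw}/m$, and the Cauchy–Schwarz inequality over the aliases gives $h_N^2/w_N^2\lesssim\varrho/m^2$. Combine this with (4.4) and the third bound in (4.2).

*Lower bounds.* In each case we exhibit a subset of $\mathbb T_N$ of the required volume on which $|h_N|\gtrsim w_N$. By (2.4), for $m\ge2$,
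$$h=(b_q^2-\tilde b_{\tilde q}^2)\,S^2\prod_jy_j^2+h^\circ,\qquad|h^\circ|\lesssim v.\tag{4.5}$$

In Case II take $\omega\in[N,2N]^d$. The first term of (4.5) has a constant sign over all aliases. At $\omega$ its modulus is $\gtrsim\Pi N^{2-2r}$, since all $y_j$ are positive. As $v_N\lesssim\Pi N^{-2r}$, (4.1) gives $|h_N|\gtrsim w_N$.

In Case III there is a singleton $J$ with $|G_J|\not\equiv|\tilde G_J|$. In Case V the set $J=\{1,2\}$ has this property, by Lemma 2.1. Choose a bounded open set of $\omega_J$ on which $|G_J|^2-|\tilde G_J|^2$ is bounded away from zero, and let $\omega_j\in[N,2N]$ for $j\notin J$. The volume is of order $N^{d-|J|}$. By (2.2), $h$ has a constant sign over the aliases with $k_J=0$, and $|h(\omega)|\gtrsim\Pi$. The other aliases contribute $O(\Pi/N^2)$. Hence $|h_N|\gtrsim\Pi\gtrsim w_N$.

In Case IV choose $j<d$ with $\tau_j^2\ne\tilde\tau_j^2$, and take
$$\omega_j\in[\sqrt N,2\sqrt N],\qquad|\omega_j+\omega_d|\le1,\qquad\omega_l\in[N,2N]\quad(l\ne j,d).$$
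This set has volume $2N^{d-3/2}$, and on it $v\asymp\Pi N^{-r}$. At every alias with $k_j=k_d=0$ we have $y=y_j(\mathbf e_j-\mathbf e_d)+O(1/N)$. Since $r$ is even, $S(\mathbf e_j-\mathbf e_d)=0$. Also $K(\mathbf e_j-\mathbf e_d)=\tau_j$. Therefore
$$S(y)=O(N^{-r/2}),\qquad K(y)=\tau_jy_j^r+O(N^{-(r+1)/2}).$$
At these aliases we thus have $U=O(1)$ and, by (2.4),
$$h^\circ=\Big[(b_q^2\tau_j^2-\tilde b_{\tilde q}^2\tilde\tau_j^2)\,y_j^{2r}+O(N^{-r-1/2})\Big]\prod_ly_l^2 .$$
They contribute $O(v)$ to $w_N$, and a sum of modulus $\gtrsim v$ to $h_N^\circ$. The sum of $\Pi$ over all other aliases is $O(\Pi/N)$. Those aliases therefore contribute $O(\Pi N^{-1}m^{2-2r})=O(v)$ to $w_N$, and $O(v/N)$ to $h_N^\circ$. Hence $|h_N^\circ|\gtrsim w_N$. Since $h=h^\circ$ in Case IV, this is the required bound.

*Uniformity.* All error terms above, and the constants in (4.3), are locally uniform in the coefficients. The leading differences remain bounded away from zero under small perturbations. In Case IV, a perturbation also introduces the first term of (4.5). Its contribution to $h_N$ is $O(|b_q^2-\tilde b_{\tilde q}^2|\,w_N)$, which is absorbed in a small enough neighbourhood. $\Box$

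**Theorem 4.3.** *Consider the laws of $(Y(t))_{t\in W}$ under two models.*

1. *If $d\ge3$, they coincide when $\tilde g=\pm g$ and are mutually singular otherwise.*
2. *If $d=2$, they are equivalent if and only if $|R_1|=|\tilde R_1|$, $|R_2|=|\tilde R_2|$ and, when $p-q$ is even, $|\tau_1|=|\tilde\tau_1|$. Otherwise they are mutually singular.*

**Proof.** If $\tilde g=\pm g$, then the laws coincide and $\tilde R_j=\pm R_j$, so all the listed conditions hold. Otherwise Theorem 4.2 gives $\mathrm{err}_N\to0$, and hence singularity, except in Case V with $d=2$. In that case $V_N$ is bounded. Since $h_N\to h$ and $w_N\to w$ pointwise, Fatou's lemma gives $\int h^2/w^2<\infty$. Theorem 3.4 yields equivalence. $\Box$

**Remark 4.4.** The half-integer exponent in Case IV is caused by aliasing. The invariant $\tau_j^2$ determines the depth of the spectral valley near $\omega_j=-\omega_d$. The term $m^4/N^2$ in (4.1) shows that aliases fill this valley beyond frequency $\sqrt N$, far below the Nyquist frequency $\pi N$.

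## 5 Estimation of CARMA random fields on a window

Fix $p$ and $q$, and normalize $b_q>0$. We use the parameter $\theta=(\beta,\eta)$, where $\beta=\log b_q^2$ and $\eta\in\mathbb R^{dp+q}$ collects the $a_{j,k}$ and the ratios $b_k/b_q$, $k<q$. Let $\Theta$ be a compact set of models with the true value $\theta_0$ in its interior. Denote by $[\theta_0]$ the set of $\theta\in\Theta$ whose law on $W$ is equivalent to the true law. It is described by Theorem 4.3, and no estimator can consistently separate its elements.

Let $\ell_N$ be the log-likelihood of $(Y(t))_{t\in L_N}$, let $\hat\theta_N$ be a measurable maximizer over $\Theta$, and let $\mathcal I_N$ be the Fisher information at $\theta_0$. Put
$$Q_N=\operatorname{diag}(N^{d/2},N^{(d-1)/2},\dots,N^{(d-1)/2}),\qquad\Sigma_N=Q_N^{-1}\mathcal I_NQ_N^{-1}.$$

**Assumption A.** At $\theta_0$ the polynomials $b(z)$, $b(-z)$ and $a_1(z)\cdots a_d(z)$ are pairwise coprime.

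**Theorem 5.1.** *We have $\operatorname{dist}(\hat\theta_N,[\theta_0])\to0$ almost surely.*

*Suppose further that Assumption A holds and $[\theta_0]=\{\theta_0\}$. Then the eigenvalues of $\Sigma_N$ are bounded away from zero and infinity for large $N$, and there are random vectors $\zeta_N\overset d\to\mathcal N(0,I)$ such that*
$$\Sigma_N^{1/2}Q_N(\hat\theta_N-\theta_0)=\zeta_N+o_{\mathbb P}(1),$$
$$\ell_N(\theta_0+Q_N^{-1}\Sigma_N^{-1/2}u)-\ell_N(\theta_0)=u\cdot\zeta_N-\tfrac12\|u\|^2+o_{\mathbb P}(1),$$
*locally uniformly in $u$. Thus the model is locally asymptotically normal, and $\hat\theta_N$ is asymptotically normal and efficient in the sense of Hájek and Le Cam.*

**Proof.** *Bounds on derivatives.* Let $\Gamma_\theta$ be the covariance matrix of the observations and $M_\theta=\Gamma_{\theta_0}^{-1/2}\Gamma_\theta\Gamma_{\theta_0}^{-1/2}$. Up to a constant,
$$\ell_N(\theta)=-\tfrac12\log\det M_\theta-\tfrac12Z^\top M_\theta^{-1}Z,\qquad Z\sim\mathcal N(0,I_n).$$
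The matrix $M_\theta$ represents $T_N[f_\theta]$ for $F=f_{\theta_0}$ in an orthonormal basis. The function $\mathrm e^{-\beta}\Phi_\theta-S^2$ does not depend on $\beta$, is analytic in $(\eta,y)$, and vanishes to order $2r$ at $y=0$. With (2.2), this shows that every derivative of $f_\theta$ involving $\eta$ is $O(v)$. The remaining derivatives equal $f_\theta=O(w)$.

Lemmas 3.2 and 4.1 and Proposition 3.3 now give two facts, locally uniformly in $\theta$. The matrices $M_\theta$, $M_\theta^{-1}$ and all derivatives of $M_\theta$ are bounded in operator norm. Derivatives involving $\eta$ have trace norm $O(N^{d-1})$.

Every derivative $\partial^\alpha\ell_N$ with $\alpha\ne0$ has the form $\operatorname{tr}A+Z^\top A'Z$, where $A$ and $A'$ are linear combinations of products of these matrices. Hence
$$\mathbb E|\partial^\alpha\ell_N|+\operatorname{Var}(\partial^\alpha\ell_N)\lesssim\begin{cases}N^{d-1}&\text{if }\alpha\text{ involves }\eta,\\N^d&\text{otherwise.}\end{cases}\tag{5.1}$$
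Sobolev's inequality bounds the supremum over a fixed ball by the $L^1$ norms of finitely many derivatives. So the same bounds hold for $\mathbb E\sup|\partial^\alpha\ell_N|$ over a ball around $\theta_0$.

*Consistency.* Fix $\epsilon>0$. By Theorem 4.2, the compact set $\{\theta\in\Theta:\operatorname{dist}(\theta,[\theta_0])\ge\epsilon\}$ is covered by finitely many balls on which $\delta_N(\theta_0,\theta)\ge c\sqrt N$ for large $N$. Choose an $N^{-d-1}$-net of polynomial size in each ball. Outside the event $\|Z\|^2>2n$, whose probability is exponentially small in $n$, we have $\|\nabla\ell_N\|\lesssim N^d$ on the balls. If $\hat\theta_N$ lies in one of them and $N$ is large, some net point therefore satisfies $\ell_N(\theta)-\ell_N(\theta_0)\ge-2$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $\mathrm e^{1-c\sqrt N}$ for each point. A union bound and the Borel–Cantelli lemma prove the first assertion.

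*The information matrix.* We have $x^\top\mathcal I_Nx=\frac12\|\partial_xM_{\theta_0}\|_2^2$. The $\beta\beta$ entry is $n/2$, and all other entries are $O(N^{d-1})$. Thus $\Sigma_N$ is bounded and its $\beta\eta$ block tends to zero.

Let $x$ be a unit vector in $\eta$-space, and denote $\partial_x$ by a dot. Then
$$\partial_x\log\big(R_j(z)R_j(-z)\big)=\frac{\dot b(z)}{b(z)}+\frac{\dot b(-z)}{b(-z)}-\frac{\dot a_j(z)}{a_j(z)}-\frac{\dot a_j(-z)}{a_j(-z)} .$$
The four fractions vanish at infinity and have disjoint sets of poles, by Assumption A. If their sum vanished for all $j$, each would vanish, and $x$ would be zero. So $\partial_x|R_j|^2\not\equiv0$ for some $j$. Apply Proposition 3.3 to $h=\partial_xf$ with $c_l=a_l^2$, and repeat the lower bound of Case III using the differentiated form of (2.2). This gives $x^\top\mathcal I_Nx\gtrsim N^{d-1}$. The bound is locally uniform in $x$, hence uniform on the unit sphere. This proves the claim on $\Sigma_N$.

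*Asymptotic normality.* The remaining argument is the usual likelihood expansion (cf. [14]). Put $\zeta_N=\Sigma_N^{-1/2}Q_N^{-1}\nabla\ell_N(\theta_0)$. For a unit vector $u$, the variable $u\cdot\zeta_N$ is a centred quadratic form in $Z$ with variance one, and its matrix has norm $O(N^{-(d-1)/2})$. Diagonalization and Lyapunov's theorem give $\zeta_N\overset d\to\mathcal N(0,I)$.

Let $\mathcal J_N(\theta)=-Q_N^{-1}\nabla^2\ell_N(\theta)Q_N^{-1}$. The variance bounds in (5.1) give $\mathcal J_N(\theta_0)-\Sigma_N\to0$ in probability. The bounds on third derivatives give
$$\mathbb E\sup_{\|\theta-\theta_0\|\le\epsilon}\|\mathcal J_N(\theta)-\mathcal J_N(\theta_0)\|\lesssim\epsilon$$
for small $\epsilon$. By consistency, $\mathcal J_N=\Sigma_N+o_{\mathbb P}(1)$ uniformly on the segment from $\theta_0$ to $\hat\theta_N$, and eventually $\nabla\ell_N(\hat\theta_N)=0$. Taylor's formula for $\nabla\ell_N$ and for $\ell_N$ yields the two expansions. $\Box$

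**Remark 5.2.** Under Assumption A, the class $[\theta_0]$ is explicit. For $d\ge3$ it equals $\{\theta_0\}$. For $d=2$ the fractions $R_j(z)R_j(-z)$ are in lowest terms, so they determine $a_1$, $a_2$ and $b(z)b(-z)$. Any other member of $[\theta_0]$ thus arises by changing the signs of some zeros of $b$. If these zeros have sum $\sigma$, then $\tau_1$ becomes $\tau_1-2\sigma$.

1. For even $p-q$, the new model is equivalent to the true one only if $\sigma\in\{0,\tau_1\}$. Hence $[\theta_0]=\{\theta_0\}$ outside a Lebesgue null set of parameters.
2. For odd $p-q$, every real model obtained in this way is equivalent to the true one. A restriction on $\Theta$ such as invertibility is needed when $q\ge1$, just as for $d=1$.

## 6 Application to the cosmic microwave background model

In [9, Section 7], a planar Gaussian CARMA$(2,1)$ field with $b_0=4.8940$ and $b_1=-1.1432$ is selected for a patch of the Planck map. The zero of $b$ is positive, so the fit makes use of the absence of an invertibility condition. By (2.3), the spectral density is
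$$f(\omega)=\frac{\big(a_{1,1}b_0-b_1(\omega_1\omega_2+a_{1,2})\big)^2+b_0^2(\omega_1+\omega_2)^2}{|a_1(\mathrm i\omega_1)a_2(\mathrm i\omega_2)|^2}.$$
Replacing $b_1$ by $-b_1$ changes $f$, and an expanding lattice tells the two models apart. But this pair belongs to Case V. The two laws on any fixed patch are equivalent, and the error of the best test for the sign of $b_1$ stays bounded away from zero however fine the resolution. Its size depends on the patch, and we do not evaluate it.

The conclusion is reversed for a planar CARMA$(3,1)$ field with $b_0\ne0$. The same replacement changes $\tau_1=a_{1,1}-b_0/b_1$ into $a_{1,1}+b_0/b_1$. These numbers have different moduli because $a_{1,1}>0$, so the pair belongs to Case IV. On any window, however small, the best test for the sign of $b_1$ has error between $\mathrm e^{-C\sqrt N}$ and $\mathrm e^{-c\sqrt N}$ for large $N$.
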